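# How much independence do weak interactions need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the independence assumption can be relaxed in the empirical bounds of Maurer and Pontil. For symmetric functions with $(a,b)$-weak interactions of $n$ variables that are $k$-wise independent, the largest bias is asymptotically $b/(2k)$ when $1\ll k\ll n$. We also find the optimal rates for variance estimation and normal approximation. In the nondegenerate case the central limit theorem holds throughout the class exactly when $k/\sqrt n\to\infty$. Without symmetry, even $k=0.99n$ allows a constant bias. The lower bounds come from a Reed–Solomon construction, which also gives the sharp constant for uniform approximation by U-statistics.

## 1 Introduction

Statistical guarantees are usually proved for independent observations, but they often use only a small part of this hypothesis. To measure that part, let $1\le k\le n$ and call $\mathbf X=(X_1,\dots,X_{n+1})$ a *$k$-wise sample* from a law $\mu$ on $\mathcal X$ if any $k$ of its components have law $\mu^k$. Write $\mathbf X^\circ$ for an iid sample. A bounded function $f:\mathcal X^n\to\mathbb R$ is applied to the first $n$ components, and $E[f]$ and $\sigma(f)$ always denote the mean and standard deviation of $f(\mathbf X^\circ)$.

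How large must $k$ be for $f(\mathbf X)$ to behave like $f(\mathbf X^\circ)$?

For the sample mean very little is needed. Chernoff-type bounds at confidence $1-\delta$ hold with $k$ of order $\ln(1/\delta)$ (Schmidt et al., 1995; see Skorski, 2022, for sharp moment bounds). Asymptotic normality follows from the method of moments as soon as $k\to\infty$ (see Benjamini et al., 2012).

Maurer and Pontil (2018) introduced a class of nonlinear functions that share many properties of the sample mean. Let $D^i_{y,y'}f(\mathbf x)$ be the value of $f$ with $x_i$ replaced by $y$, minus its value with $x_i$ replaced by $y'$.

**Definition.** Put
$$M(f)=\max_i\sup D^i_{y,y'}f(\mathbf x),\qquad J(f)=n\max_{i\ne j}\sup D^j_{z,z'}D^i_{y,y'}f(\mathbf x),$$
with suprema over all arguments. Then $f$ has *$(a,b)$-weak interactions* if $M(f)\le a/n$ and $J(f)\le b/n$.

For such $f$ and $t\ge1$, each of the inequalities
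$$|f(\mathbf X^\circ)-E[f]|\le\sigma(f)\sqrt{2t}+C(a+b)t/n,\tag{1}$$
$$\Big|\sqrt{v_f(\mathbf X^\circ)}-\sigma(f)\Big|\le C(a+b)\sqrt t/n\tag{2}$$
holds with probability at least $1-2e^{-t}$. The first is due to Maurer (2017). The second is due to Maurer and Pontil (2018), whose estimator $v_f$ is recalled below. They combine the two into an empirical Bernstein inequality, and they also bound the distance of $f(\mathbf X^\circ)$ to normality.

We show that under limited independence this class behaves very differently from the sample mean. For fixed $a$, $b$ and confidence level, the rates are as follows.

| | iid sample (Maurer and Pontil) | $k$-wise sample, symmetric $f$ |
|---|---|---|
| Remainder in Bernstein's inequality | $1/n$ | $1/k$ |
| Error in estimating $\sigma(f)$ | $1/n$ | $1/\sqrt{nk}$ |
| Distance to normality | $1/(n^2\sigma(f)^3)$ | $1/(k\sigma(f))$ |

We prove each rate in the last column together with a matching lower bound. The first two lower bounds hold for $k\le n/2$, and the third for all $k$. For the bias, and for the minimax error in estimating $E[f]$, we also find the leading constants. Symmetry, which (1) and (2) do not require, turns out to be essential.

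Section 2 states the results and Section 3 constructs the examples that prove the lower bounds. The upper bounds are proved in the appendix, which ends with a table of notation.

## 2 Bounds under limited independence

### 2.1 Notation

The space $\mathcal X$ is standard Borel, and functions of the sample are bounded and measurable. The letters $C,c$ denote positive absolute constants, which may change between occurrences. We put $\gamma=b/n^2$, so $J(f)\le b/n$ says that all mixed differences are at most $\gamma$ in absolute value.

For $\mathbf x\in\mathcal X^{n+1}$ let $\mathbf x^j\in\mathcal X^n$ be obtained by deleting $x_j$. The variance estimator is
$$v_f(\mathbf x)=\frac1{2(n+1)}\sum_{j=1}^{n+1}\sum_{i=1}^n\Big(D^i_{x_j,\,(\mathbf x^j)_i}f(\mathbf x^j)\Big)^2 .$$
For fixed $\mathbf x$, the map $f\mapsto\sqrt{v_f(\mathbf x)}$ is a seminorm that vanishes on constants.

A function has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates each. A function of degree at most $k$ has the same expectation at $\mathbf X$ and at $\mathbf X^\circ$.

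Divide $\{1,\dots,n\}$ into $k$ blocks whose sizes differ by at most one, and let $\tau=\tau(n,k)$ be the number of pairs lying in a common block. With $m=\lfloor n/k\rfloor$,
$$\tau=mn-\frac{km(m+1)}2,\qquad \frac b2\Big(\frac1k-\frac1n\Big)\le\gamma\tau\le\frac b{2k}.\tag{3}$$
The lower bound follows from convexity. The upper bound holds because each index shares its block with at most $m$ others.

### 2.2 The expectation

**Theorem 1.** *Let $1\le k<n$ and $b>0$.*

*(i) If $f$ is symmetric and $J(f)\le b/n$, there is a U-statistic $U$ of order $k$ with $\|f-U\|_\infty\le\gamma\tau/2$. Consequently every $k$-wise sample satisfies*
$$|Ef(\mathbf X)-E[f]|\le\gamma\tau .$$

*(ii) There are a finite space $\mathcal X$, a symmetric $f$ with $(3b/k,b)$-weak interactions and a $k$-wise sample such that*
$$Ef(\mathbf X)-E[f]\ge\Big(1-\frac{10}{\sqrt{\min\{k,n-k\}}}\Big)\gamma\tau .$$

The function in (ii) has uniform distance at least half its bias from every function of degree $k$. So for fixed $a,b$ and $1\ll k\ll n$, the worst bias in the symmetric class is $(1+o(1))b/(2k)$. The worst error of best approximation by U-statistics of order $k$ is $(1+o(1))b/(4k)$.

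The link between limited independence and polynomial approximation is well known. Benjamini et al. (2012) develop it for Boolean functions, and find a threshold $\sqrt n$ for the majority of majorities. That function is not symmetric and does not have weak interactions.

The approximant in (i) is a relative of the Bernstein polynomial. Its rate corresponds to the dimension-free $O(1/k)$ bias of a smooth functional evaluated at the empirical measure of $k$ independent points (Chassagneux et al., 2019). Those authors improve the rate by extrapolation when more derivatives are available. Part (ii) shows that with second differences alone, no method improves even the leading constant.

One might try to avoid the bias by using an estimator other than $f(\mathbf X)$. Define
$$\mathcal R_k(f)=\inf_T\sup_{\mu,\mathbf X}E\big|T(\mathbf X)-E[f]\big|,$$
where $T$ may depend on $f$, and the supremum is over all laws $\mu$ and all $k$-wise samples from $\mu$.

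**Theorem 2.** *Fix $a,b>0$ and let $k\to\infty$ with $k=o(\sqrt n)$. The supremum of $\mathcal R_k(f)$ over all spaces $\mathcal X$ and all symmetric $f$ with $(a,b)$-weak interactions is $(1+o(1))\,b/(4k)$.*

### 2.3 Variance estimation and the Bernstein inequality

**Theorem 3.** *Let $f$ be symmetric with $(a,b)$-weak interactions, let $\mathbf X$ be a $k$-wise sample, and let $1\le t\le k/5$. With probability at least $1-7e^{-t}$,*
$$\Big|\sqrt{v_f(\mathbf X)}-\sigma(f)\Big|\le C\Big(\frac an+\frac b{\sqrt{nk}}\Big)\sqrt t$$
*and*
$$|f(\mathbf X)-E[f]|\le\sqrt{2t\,\min\{\sigma^2(f),v_f(\mathbf X)\}}+C\Big(\frac an+\frac bk\Big)t .$$

The term $b/k$ is necessary for $k\le n/2$. In the example of Section 3.1, with probability arbitrarily close to one, $f(\mathbf X)-E[f]\ge cb/k$ and $v_f(\mathbf X)=0$. The estimator therefore gives no warning of the error. The term $b/\sqrt{nk}$ is also necessary, whatever estimator is used.

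**Theorem 4.** *Let $n\ge24$, $k\le n/2$ and $b>0$. There is a symmetric $f$ with $(b,b)$-weak interactions such that, for every estimator $T$, some $k$-wise sample from some law satisfies*
$$\Pr\Big\{|T(\mathbf X)-\sigma(f)|\ge\frac{cb}{\sqrt{nk}}\Big\}\ge\frac13 .$$

### 2.4 Normal approximation

For a nonconstant random variable $Y$, let $d_{\mathcal N}(Y)$ be the Wasserstein-1 distance between $(Y-EY)/\sqrt{\operatorname{Var}Y}$ and a standard normal variable.

**Theorem 5.** *(i) Let $f$ be symmetric with $(a,b)$-weak interactions and $\sigma(f)>0$. For every $k$-wise sample with $f(\mathbf X)$ nonconstant,*
$$d_{\mathcal N}(f(\mathbf X))\le\frac{C(a+b)}{k\,\sigma(f)} .$$

*(ii) Let $n\ge C$, $1\le k\le n$ and $0<s\le c/\sqrt n$. There are a symmetric $f$ with $(1,1)$-weak interactions and $s/2\le\sigma(f)\le2s$, and a $k$-wise sample, such that*
$$d_{\mathcal N}(f(\mathbf X))\ge c\min\{1,1/(ks)\}.$$

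Thus $k\sigma(f)\to\infty$ is the exact condition guaranteeing asymptotic normality in the symmetric class. When $\sigma(f)$ has order $n^{-1/2}$, it reads $k/\sqrt n\to\infty$.

For iid samples and $\sigma(f)$ of order $n^{-\alpha}$, Maurer and Pontil obtain normality when $\alpha<2/3$. The case $k=n$ shows that the exact range is $\alpha<1$. In that case the upper bound is an instance of classical linearization (see Chen and Shao, 2007). The new part is the dependence on $k$.

### 2.5 Functions without symmetry

**Theorem 6.** *Let $r=n-k\ge1$ and $b>0$.*

*(i) If $J(f)\le b/n$, every $k$-wise sample satisfies $|Ef(\mathbf X)-E[f]|\le\gamma\,r(r+1)/4$.*

*(ii) For every $\varepsilon>0$ there are an $f$ with $(br/(2n),b)$-weak interactions and a $k$-wise sample such that $f(\mathbf X)-E[f]\ge\gamma(r^2-1)/8-\varepsilon$ with probability one.*

In (ii), both $\sigma(f)$ and $\sqrt{v_f}$ are at most $\sqrt n\,M(f)\le brn^{-3/2}$. Inequality (1) and its empirical form therefore fail as soon as $n-k\gg\sqrt n$. For $k\le0.99n$ the bias need not even tend to zero.

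## 3 Examples that attain the bounds

We use the classical construction of $k$-wise independent variables from a random polynomial (Joffe, 1974). Placing disjoint bumps at well-separated points is also a familiar source of lower bounds (see Nemirovski, 2000), and it suffices for Theorem 6.

The symmetric case needs more. Second differences must be controlled even at samples with many repeated points, and such samples can lie on the graphs of many polynomials.

### 3.1 A symmetric function that recognizes polynomials

Let $k<n$, let $q$ be prime, and let $\mu$ be uniform on $\mathcal X=\mathbb F_q^2\times\{-1,1\}$. A point $(u,z,\xi)$ has an abscissa, an ordinate and a sign. The signs are used only in Sections 3.3 and 3.4. The letter $P$ ranges over polynomials on $\mathbb F_q$ of degree less than $k$. Limits as $q\to\infty$ are taken with $n$ and $k$ fixed.

To define $\mathbf X$, draw all abscissae $u_i$, all signs $\xi_i$ and a polynomial $P$ independently and uniformly. If the $n+1$ abscissae are distinct, put $z_i=P(u_i)$. Otherwise draw the ordinates independently and uniformly. Given the abscissae and signs, any $k$ ordinates are independent and uniform, by interpolation. Hence $\mathbf X$ is a $k$-wise sample from $\mu$.

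**Proposition 7.** *For each $w>0$ there is a symmetric $f:\mathcal X^n\to[0,b/k]$ with $(3b/k,b)$-weak interactions, not depending on the signs, with the following properties.*

- *$\Pr\{f(\mathbf X^\circ)=0\}\to1$ as $q\to\infty$.*
- *If the points of $\mathbf x$ have distinct abscissae and lie on the graph of some $P$, then $f(\mathbf x)=\Delta$. The number $\Delta$ does not depend on $q$, and*
$$\Delta\ge\gamma\,\frac{\tau-3m-w/2}{1+9m^2/w}.\tag{4}$$

The function counts coincidences among the abscissae, with nearly the largest weight that $J$ permits. It counts them with one sign near the graphs and with the opposite sign far from them.

*Proof.* Let $N_u(\mathbf x)$ be the number of points with abscissa $u$, and let $d_P(\mathbf x)$ be the number of points off the graph of $P$. Define
$$\omega(N)=\sum_{j=0}^{N-1}(m-j)_+,\qquad W=\sum_u\omega(N_u)-\frac{km(m+1)}2,\qquad V_P=W-2m\,d_P .$$
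We need three facts.

(a) Since $0\le\omega(N)\le mN$, we have $0\le\tau-W\le mn$. If the abscissae are distinct, then $W=\tau$.

(b) The increments of $\omega$ lie in $[0,m]$, so the first differences of $W$ are at most $m$. The second differences of $\omega$ lie in $\{0,-1\}$. Changing one point affects at most two counts $N_u$, so the mixed differences of $W$ are at most $2$ in absolute value. Since $d_P$ is additive, $V_P$ has the same mixed differences as $W$. Its first differences are at most $3m$.

(c) If $P\ne P'$, then $V_P+V_{P'}\le0$. Indeed, the two polynomials agree at fewer than $k$ abscissae, each contributing at most $m(m+1)/2$ to $\sum_u\omega(N_u)$. Every point at another abscissa is off at least one of the graphs. Thus $W\le m(d_P+d_{P'})$.

Let $H$ vanish on $(-\infty,3m]$ and have derivative $H'(y)=\min\{1,(y-3m)_+/w\}$. Put
$$F=2\sum_PH(V_P)+\tau-W,\qquad f=\frac{\gamma F}{2+18m^2/w}.$$
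By (c), at most one summand is nonzero at any point, and it is at most $\tau$. Hence $0\le F\le2\tau+mn\le2n^2/k$, which gives $0\le f\le b/k$.

Consider the four vectors that enter a mixed difference. Suppose that $V_P>3m$ at one of them and $V_{P'}>3m$ at one of them. By (b), $V_{P'}>-3m$ at all four, so (c) forces $P=P'$. A single summand $H(V_P)$ therefore accounts for the sum on all four vectors.

Write $D,D'$ for the two difference operators. We have $DH(V_P)=\theta\,DV_P$, where $\theta\in[0,1]$ is the average of $H'$ between the two values of $V_P$. Thus
$$|DF|=|(2\theta-1)DW-4m\theta\,Dd_P|\le5m,$$
and $M(f)\le5m\gamma/2\le3b/(kn)$.

Changing the second coordinate moves both values of $V_P$ by at most $3m$, and so changes $\theta$ by at most $3m/w$. It follows that
$$|D'DH(V_P)-\theta\,D'DW|\le9m^2/w .$$
Therefore
$$|D'DF|\le|2\theta-1|\,|D'DW|+18m^2/w\le2+18m^2/w,$$
and $J(f)\le b/n$.

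With probability tending to one, the abscissae of $\mathbf X^\circ$ are distinct and no $k+1$ of its points lie on one graph. Then $W=\tau\le m(n-k)$ and $d_P\ge n-k$ for all $P$. So every $V_P$ is negative and $f=0$.

If instead the abscissae are distinct and all points lie on the graph of $P$, then $V_P=W=\tau$ and $F=2H(\tau)$. Finally, $H(\tau)\ge\tau-3m-w/2$, which gives (4). ∎

We use two choices of $w$. By (3), the number $\eta=m/\sqrt\tau$ satisfies
$$\eta^2\le\frac{2n}{k(n-k)}\le\frac4{\min\{k,n-k\}}.$$
If $\min\{k,n-k\}>100$, take $w=m\sqrt{18\tau}$. Then $\eta<1/5$, and (4) gives
$$\Delta\ge\gamma\tau\big(1-3\eta^2-\sqrt{18}\,\eta\big)>\gamma\tau(1-5\eta).\tag{5}$$
If $n\ge24$ and $k\le n/2$, take $w=\tau/2$. Then $\tau\ge n^2/(4k)\ge6m$ and $9m^2/w\le72$, so
$$\Delta\ge\gamma\tau/292\ge cb/k.\tag{6}$$

As $q\to\infty$, we have $E[f]\to0$, $\sigma(f)\to0$ and $Ef(\mathbf X)\to\Delta$. So (5) proves Theorem 1(ii), which is trivial when $\min\{k,n-k\}\le100$.

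When the abscissae of $\mathbf X$ are distinct, every value of $f$ used in $v_f(\mathbf X)$ equals $\Delta$, so $v_f(\mathbf X)=0$. Together with (6), this proves the remark after Theorem 3.

### 3.2 Arbitrary estimators of the expectation

Let $\mu_P$ be uniform on the graph of $P$, with an independent uniform sign. Under $\mu_P$ the mean of $f$ tends to $\Delta$, uniformly in $P$. If $P$ is chosen uniformly, an iid sample from $\mu_P$ can be coupled to equal $\mathbf X$ whenever the abscissae are distinct. An estimator therefore cannot distinguish a $k$-wise sample from $\mu$ from an iid sample from an unknown $\mu_P$.

More precisely, we may clip any estimator $T$ to $[0,b/k]$. Its worst risk is then at least
$$\max\{E|T(\mathbf X)|,\ E|T(\mathbf X)-\Delta|\}-o(1)\ge\Delta/2-o(1)$$
as $q\to\infty$, uniformly in $T$. Since $3b/k\le a$ for large $k$, (3) and (5) give the lower bound in Theorem 2.

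### 3.3 Arbitrary estimators of the variance

Take $f$ as in (6), and let
$$\phi=\sin\Big(\frac{\sqrt k}n\sum_{i\le n}\xi_i\Big).$$
The first differences of $\phi$ are at most $2\sqrt k/n$, and its mixed differences are at most $4k/n^2$. By the product rule, $M(f\phi)\le5b/n$, and the mixed differences of $f\phi$ are at most
$$\gamma+2\cdot\frac{3b}{kn}\cdot\frac{2\sqrt k}n+\frac bk\cdot\frac{4k}{n^2}\le17\gamma .$$
So $f\phi/17$ is symmetric and has $(b,b)$-weak interactions.

Its standard deviation tends to $0$ under $\mu$. Under $\mu_P$ it tends to $s_*=\Delta\sigma(\phi)/17$, uniformly in $P$. Moreover
$$\sigma^2(\phi)=\frac{1-\cos^n(2\sqrt k/n)}2\ge\frac{1-e^{-2k/n}}2\ge\frac k{2n},$$
so $s_*\ge cb/\sqrt{nk}$.

For any $T$, one of the events $|T(\mathbf X)|\ge s_*/2$ and $|T(\mathbf X)-s_*|\ge s_*/2$ has probability at least $1/2$. Now take $q$ large and use the coupling of Section 3.2. The error of $T$ is at least $s_*/3$ with probability at least $1/3$, either for $\mathbf X$ or for an iid sample from some $\mu_P$. This proves Theorem 4.

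### 3.4 Failure of normal approximation

We prove Theorem 5(ii). Put $Y=n^{-1/2}\sum_{i\le n}\xi_i$ and $\varepsilon=c_0\min\{1,1/(ks)\}$, where $c_0\le1/8$ is a small absolute constant.

If $k\le n/2$, let $f_0$ be the function in (6) with $b=1/6$. For small $c_0$ we have $\varepsilon s\le\Delta$. Set
$$f=sY+(\varepsilon s/\Delta)f_0 .$$
Modify $\mathbf X$ by using independent uniform ordinates also when $Y\le0$. It remains a $k$-wise sample, by the same conditioning argument. Put $\chi=1_{(0,\infty)}$. As $q\to\infty$, $\sigma(f)\to s$, and $f(\mathbf X)=s(Y+\varepsilon\chi(Y))$ with probability tending to one. Since $f$ is bounded uniformly in $q$, the distances to normality converge as well.

If $k>n/2$, use an iid sample and $f=s(Y+\varepsilon\chi(Y))$ with $\chi=\sin$. The mixed differences are at most $4s\varepsilon/n\le n^{-2}$, and $s/2\le\sigma(f)\le2s$.

In both cases $f$ has $(1,1)$-weak interactions if $s\le1/(4\sqrt n)$. It remains to bound $d_{\mathcal N}(Y+\varepsilon\chi(Y))$ from below.

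Represent $Y$ as a nondecreasing function of a standard normal $Z$. The Berry–Esseen bounds in Wasserstein and Kolmogorov distance give
$$E|Y-Z|+E|\chi(Y)-\chi(Z)|\le C/\sqrt n .$$
Let $\alpha$ and $\beta\le2$ be the mean and standard deviation of $Y+\varepsilon\chi(Y)$. This variable is nondecreasing in $Z$, and the monotone coupling is optimal on the line. Hence
$$d_{\mathcal N}(Y+\varepsilon\chi(Y))=\frac1\beta E|Y+\varepsilon\chi(Y)-\alpha-\beta Z|\ge\frac{c_1\varepsilon}2-\frac C{\sqrt n},$$
where $c_1>0$ is the $L^1$ distance from $\chi(Z)$ to the affine functions of $Z$.

If $s\le c/\sqrt n$, then $\varepsilon\ge c_0\min\{1,1/(c\sqrt n)\}$. For small $c$ and large $n$, the right side of the last display is therefore at least $c_1\varepsilon/4$. ∎

### 3.5 An example without symmetry

We prove Theorem 6(ii). Take $\mathcal X=\mathbb F_q$, fix distinct $u_1,\dots,u_{n+1}$, and let $X_i=P(u_i)$ for a uniform $P$. Here $d_P(\mathbf x)$ counts the $i\le n$ with $x_i\ne P(u_i)$. With $\rho=\lfloor r/2\rfloor$, put
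$$\psi(d)=\tfrac12(\rho-d)_+(\rho-d+1),\qquad f=\gamma\sum_P\psi(d_P).$$

Suppose that $P$ and $P'$ both contribute to the four values in a mixed difference. Then they differ at no more than $2(\rho-1)+2\le r$ of $u_1,\dots,u_n$. They agree at $k$ points, so $P=P'$. The first and second differences of $\psi$ are bounded by $\rho$ and $1$, which gives the stated interaction parameters.

We always have $f(\mathbf X)=\gamma\psi(0)\ge\gamma(r^2-1)/8$. On the other hand, $f(\mathbf X^\circ)\ne0$ requires agreement with some $P$ in at least $k+1$ places. Since $0\le f\le\gamma\psi(0)$, it follows that $E[f]\to0$ as $q\to\infty$. ∎

## 4 Summary and open questions

For symmetric functions with weak interactions, the empirical Bernstein inequality survives $k$-wise independence with its leading term intact. Its remainder becomes $1/k$, and this cannot be avoided. A remainder of order $1/n$ requires $k$ proportional to $n$. Estimation at the rate $n^{-1/2}$, by any method, requires $k$ of order at least $\sqrt n$.

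Three questions remain.

- Our lower bounds match at fixed confidence. Is the factor $t$ in the term $bt/k$ of Theorem 3 needed when $k\ll n$?
- Is the leading constant in Theorem 6 equal to $1/4$?
- The examples use spaces that grow with $n$, although all can be realized on $[0,1]$. What are the rates on a space of prescribed finite size?

## References

I. Benjamini, O. Gurel-Gurevich and R. Peled (2012). On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.

J.-F. Chassagneux, L. Szpruch and A. Tse (2019). Weak quantitative propagation of chaos via differential calculus on the space of measures. arXiv:1901.02556.

L. H. Y. Chen, L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method.* Springer.

L. H. Y. Chen and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13.

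W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

A. Joffe (1974). On a set of almost deterministic k-independent random variables. *Ann. Probab.* 2.

D. Kane, J. Nelson and D. Woodruff (2010). On the exact space complexity of sketching and streaming small norms. *SODA.*

A. Maurer (2017). A Bernstein-type inequality for functions of bounded interaction. arXiv:1701.06191.

A. Maurer and M. Pontil (2018). Empirical bounds for functions with weak interactions. arXiv:1803.03934.

P. A. P. Moran (1958). Random processes in genetics. *Proc. Cambridge Philos. Soc.* 54.

A. Nemirovski (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738.

J. P. Schmidt, A. Siegel and A. Srinivasan (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8.

M. Skorski (2022). Tight Chernoff-like bounds under limited independence. arXiv:2209.01587.

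## 5 Appendix

### 5.1 Approximation by U-statistics

Divide $\{1,\dots,n\}$ into $l$ blocks $B_j$ whose sizes $n_j$ differ by at most one. Let $\kappa(y_1,\dots,y_l)$ be the value of $f$ at the vector equal to $y_j$ throughout $B_j$. Let $U_lf(\mathbf x)$ be the average of $\kappa(x_{i_1},\dots,x_{i_l})$ over all choices $i_j\in B_j$. This function has degree at most $l$.

**Lemma 8.** *If $f$ is symmetric with mixed differences bounded by $\gamma=b/n^2$, then*
$$\|f-U_lf\|_\infty\le\frac{\gamma\,\tau(n,l)}2\le\frac b{4l},\qquad \|v_{f-U_lf}\|_\infty\le\frac{2b^2}{nl}.$$

*Proof.* We use the resampling process of Moran (1958). Fix $\mathbf x$ and give position $i$ the label $i$. A position with label $j$ holds the value $x_j$. Treat the blocks one after another. While the current block has two positions with different labels, take the first such pair and toss a fair coin to decide which label overwrites the other.

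Suppose the chosen positions $i,i'$ hold the values $y,y'$. By symmetry, the expected change of $f$ in this step is $\frac12D^i_{y,y'}D^{i'}_{y,y'}f$. Its absolute value is at most $\gamma/2$.

Suppose the two labels have multiplicities $N,N'$. The number of equally labelled pairs changes by $N-N'+1$ or by $N'-N+1$, so its expected change is $1$. This number starts at $0$, is bounded, and equals $\tau(n,l)$ at termination. By optional stopping, the process terminates almost surely and its expected number of steps is $\tau(n,l)$.

Each multiplicity is a bounded martingale, so the surviving label in each block is uniform. The survivors of different blocks are independent. The expected final value of $f$ is thus $U_lf(\mathbf x)$, which proves the first inequality.

For the second, put $g=f-U_lf$. A mixed difference of $U_lf$ within one block vanishes. For positions in different blocks $B_j,B_{j'}$, only a fraction $1/(n_jn_{j'})$ of the terms contribute. Each of them telescopes into $n_jn_{j'}$ mixed differences of $f$. Hence the mixed differences of $g$ are bounded by $2\gamma$.

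The same telescoping, together with symmetry, shows that $D^i_{y,y'}U_lf(\mathbf x)$ is an average of values $D^i_{y,y'}f(\mathbf x')$. Each is within $n\gamma$ of $D^i_{y,y'}f(\mathbf x)$, so $M(g)\le b/n$.

We now argue as in Landau's inequality between derivatives. Fix $\mathbf x$ and $y$, and put
$$e_i=D^i_{y,x_i}g(\mathbf x),\qquad\theta_i=\frac{n\,(e_i)_+}{2b}\in[0,1].$$
Replace each $x_i$ by $y$ independently with probability $s\theta_i$, and let $\varphi(s)$ be the resulting expectation of $g$. Then $\varphi'(0)=\sum_i\theta_ie_i$, and on $[0,1]$ we have $|\varphi''|\le2\gamma(\sum_i\theta_i)^2\le2\gamma n\sum_i\theta_i^2$. Therefore
$$\frac b{2l}\ge\varphi(1)-\varphi(0)\ge\sum_i\theta_ie_i-\gamma n\sum_i\theta_i^2=\frac n{4b}\sum_i(e_i)_+^2 .$$
Adding the same bound for $-g$ gives $\sum_ie_i^2\le4b^2/(nl)$. The definition of $v_g$ now gives the claim. ∎

Average $U_lf$ over all permutations of its arguments. The result is a U-statistic $\bar U_l$ of order $l$, whose kernel $\bar\kappa$ is the symmetrization of $\kappa$. Since $f$ is symmetric, $\|f-\bar U_l\|_\infty\le\gamma\tau(n,l)/2$. Taking $l=k$ proves Theorem 1(i).

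### 5.2 Proof of the upper bound in Theorem 2

Use the estimator $\bar U_l$ with $l=k-\lceil\sqrt k\rceil$. We have $|E[\bar U_l]-E[f]|\le b/(4l)$. The first differences of $\bar\kappa$ are at most $2a/l$, so the Efron–Stein inequality gives $\sigma^2(\bar\kappa)\le a^2/l$.

Let $\zeta_j$ be the variance of the part of $\bar\kappa$ of order $j$ in the Hoeffding decomposition. For the U-statistic computed from $N$ iid points, the part of order $j$ has variance (Hoeffding, 1948)
$$\zeta_j\binom lj\Big/\binom Nj\le\zeta_j\,(l/N)^j .$$
Write $\bar U_l-E[\bar U_l]=A+B$, where $A$ contains the orders $1\le j\le k/2$ and $B$ the higher orders. Since $A^2$ has degree at most $k$,
$$EA(\mathbf X)^2=EA(\mathbf X^\circ)^2\le a^2/n .$$

The statistic $B$ is the average, over all sets of $k$ coordinates, of the same U-statistic computed from those coordinates. Any $k$ coordinates of $\mathbf X$ are iid. Taking $N=k$ above therefore gives
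$$EB(\mathbf X)^2\le a^2(l/k)^{k/2}\le a^2e^{-\sqrt k/2}.$$
Altogether
$$\mathcal R_k(f)\le\frac b{4l}+\frac a{\sqrt n}+ae^{-\sqrt k/4}=(1+o(1))\frac b{4k}.\qquad∎$$

### 5.3 Proof of the empirical bounds

We prove Theorem 3. Put $h(y)=Ef(y,X_2^\circ,\dots,X_n^\circ)-E[f]$ and
$$L(\mathbf x)=\sum_{i\le n}h(x_i),\qquad R=f-E[f]-L .$$
Then $|h|\le a/n$, and $L$ has $(a,0)$-weak interactions. Since
$$D^i_{y,y'}R(\mathbf x)=D^i_{y,y'}f(\mathbf x)-ED^i_{y,y'}f(\mathbf X^\circ),$$
the symmetric function $R$ has $(b,b)$-weak interactions.

Let $E_i$ integrate out coordinate $i$. The Hoeffding decomposition gives
$$\sigma^2(R)\le\sum_{i<j}E\big[((I-E_i)(I-E_j)f)^2\big]\le\frac{b^2}{n^2},\qquad \sigma(L)\le\sigma(f)\le\sigma(L)+\frac bn.\tag{7}$$
Integrating the tails in (1) and (2), we obtain for $p\ge2$
$$\|R(\mathbf X^\circ)\|_p\le\frac{Cbp}n,\qquad\big\|\sqrt{v_R(\mathbf X^\circ)}\big\|_p\le\frac{Cb\sqrt p}n,\qquad\big\|\sqrt{v_L(\mathbf X^\circ)}-\sigma(L)\big\|_p\le\frac{Ca\sqrt p}n .$$

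*The remainder.* Let $p\le k$ be even, let $l=\lfloor k/p\rfloor\ge k/(2p)$, and put $U=U_lR$. Both $U^p$ and $v_U^{p/2}$ have degree at most $k$, so their expectations at $\mathbf X$ and $\mathbf X^\circ$ agree. Apply Lemma 8 once to pass from $R$ to $U$ at $\mathbf X$, and once to return to $R$ at $\mathbf X^\circ$. This gives
$$\|R(\mathbf X)\|_p\le\frac{Cbp}k,\qquad\big\|\sqrt{v_R(\mathbf X)}\big\|_p\le Cb\sqrt{\frac p{nk}}.\tag{8}$$

From now on let $p$ be the least even integer with $p\ge t$. Then $p\le2t$ and $2p\le k$. By Markov's inequality, outside an event of probability at most $2e^{-t}$,
$$|R(\mathbf X)|\le Cbt/k,\qquad\sqrt{v_R(\mathbf X)}\le Cb\sqrt{t/(nk)} .$$

*The variance of the linear part.* Choose $\eta=Ca\sqrt p/n$ to bound $\|\sqrt{v_L(\mathbf X^\circ)}-\sigma(L)\|_{2p}$. The function $(v_L-\sigma^2(L))^p$ has degree at most $2p$, so
$$\|v_L(\mathbf X)-\sigma^2(L)\|_p\le\eta^2+2\eta\,\sigma(L)\le3\eta\max\{\eta,\sigma(L)\}.$$
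The variable $G=|\sqrt{v_L(\mathbf X)}-\sigma(L)|$ satisfies $G\max\{G,\sigma(L)\}\le|v_L(\mathbf X)-\sigma^2(L)|$. Markov's inequality thus gives $G\le3e\eta$ with probability at least $1-e^{-t}$.

*The linear part.* We may assume $\sigma(L)>0$. Let $y>0$ solve $y^2=2t(\sigma^2(L)+ay/(3n))$, and put $\lambda=2t/y$. Then $y\le\sigma(L)\sqrt{2t}+2at/(3n)$. Bernstein's bound on the moment generating function (Boucheron et al., 2013) gives
$$E\cosh(\lambda L(\mathbf X^\circ))\le\exp\frac{\lambda^2\sigma^2(L)}{2(1-\lambda a/(3n))}=e^t .$$
Let $Q$ be the Taylor polynomial of $\cosh$ through degree $k$. It is even, increasing on $[0,\infty)$ and satisfies $0\le Q\le\cosh$. Hence $EQ(\lambda L(\mathbf X))\le e^t$. Since $k\ge5t$,
$$Q(2t)\ge e^{2t}/2-2^{-k}e^{4t}\ge e^{2t}/4 .$$
It follows that $\Pr\{|L(\mathbf X)|\ge y\}\le4e^{-t}$.

The exceptional probabilities sum to $7e^{-t}$. By (7) and the seminorm property,
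$$\big|\sqrt{v_f(\mathbf X)}-\sigma(f)\big|\le\sqrt{v_R(\mathbf X)}+G+b/n,$$
which gives the first assertion. The bounds on $L$ and $R$ give the second with $\sigma^2(f)$. The first assertion lets us replace $\sigma^2(f)$ by $v_f(\mathbf X)$, because $\sqrt{nk}\ge k$. ∎

### 5.4 Proof of the normal approximation bound

We prove Theorem 5(i). Write $\sigma=\sigma(f)$. Since $d_{\mathcal N}\le2$, we may assume $k\sigma\ge2(a+b)$. The Efron–Stein bound $\sigma\le a/(2\sqrt n)$ then implies $k\ge2$, and (7) implies $\sigma(L)\ge\sigma/2$.

Put $Y=L(\mathbf X)/\sigma(L)$ and $Y^\circ=L(\mathbf X^\circ)/\sigma(L)$. Both have mean zero and variance one. By (8) with $p=2$, the standardized version of $f(\mathbf X)$ has $L^2$ distance from $Y$ at most
$$2\|R(\mathbf X)\|_2/\sigma(L)\le Cb/(k\sigma).$$
The Wasserstein form of the Berry–Esseen theorem (Chen et al., 2011) gives
$$d_{\mathcal N}(Y^\circ)\le\frac{Cn\,E|h(X_1)|^3}{\sigma^3(L)}\le\frac{Ca}{n\sigma}.$$

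To compare $Y$ with $Y^\circ$ we use Fourier mollification, as in Kane et al. (2010). Let $p$ be the largest even integer not exceeding $k$. By (1),
$$K:=\|Y\|_p=\|Y^\circ\|_p\le C\big(\sqrt p+pa/(n\sigma)\big).$$
Let $\psi$ be the probability density proportional to $(\sin(y/4)/y)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$.

Given a 1-Lipschitz function $\varphi$, let $\varphi_\lambda$ be its convolution with $\lambda\psi(\lambda\,\cdot)$. Then $\|\varphi-\varphi_\lambda\|_\infty\le C/\lambda$. The derivative $\varphi_\lambda'$ is bounded by $1$ and has exponential type at most $\lambda$. Bernstein's inequality for entire functions therefore gives $\|\varphi_\lambda^{(p)}\|_\infty\le\lambda^{p-1}$.

The first $p$ moments of $Y$ and $Y^\circ$ agree, so Taylor's formula yields
$$|E\varphi(Y)-E\varphi(Y^\circ)|\le\frac C\lambda+\frac{2\lambda^{p-1}K^p}{p!}\le\frac C\lambda+\frac2\lambda\Big(\frac{e\lambda K}p\Big)^p .$$
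With $\lambda=p/(eK)$ this is at most $C(k^{-1/2}+a/(n\sigma))$. Finally,
$$k^{-1/2}\le\frac a{2\sigma\sqrt{nk}}\le\frac a{k\sigma}.$$
Adding the three distances proves the claim. ∎

### 5.5 Proof of the bound without symmetry

We prove Theorem 6(i). Condition on $X_1,\dots,X_{k-1}$, and let $g$ be $f$ as a function of its remaining $r+1$ arguments. Almost surely, their conditional law $\pi$ has all marginals equal to $\mu$. Let $\mathbf Y^1,\dots,\mathbf Y^{r+1}$ be independent with law $\pi$. On $\{1,\dots,r+1\}^{r+1}$ define
$$G(j_1,\dots,j_{r+1})=Eg\big(Y_1^{j_1},\dots,Y_{r+1}^{j_{r+1}}\big).$$

The mixed differences of $G$ are bounded by $\gamma$. Its value is $\int g\,d\pi$ at constant vectors and $\int g\,d\mu^{r+1}$ at vectors with distinct entries. The symmetrization of $G$ has the same three properties. Apply the first inequality of Lemma 8 to it, with $r+1$ variables and a single block, at the vector $(1,\dots,r+1)$. This gives
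$$\Big|\int g\,d\pi-\int g\,d\mu^{r+1}\Big|\le\frac\gamma2\binom{r+1}2 .$$
Integration over the iid variables $X_1,\dots,X_{k-1}$ completes the proof. ∎

### 5.6 Table of notation

| Symbol | Meaning | Section |
|---|---|---|
| $\mathbf X$, $\mathbf X^\circ$ | $k$-wise sample, iid sample | 1 |
| $E[f]$, $\sigma(f)$ | mean and standard deviation under iid sampling | 1 |
| $M$, $J$ | first and second order seminorms | 1 |
| $v_f$ | variance estimator | 2.1 |
| $\gamma$, $m$ | $b/n^2$ and $\lfloor n/k\rfloor$ | 2.1 |
| $\tau(n,k)$ | number of pairs within $k$ balanced blocks | 2.1 |
| $\mathcal R_k(f)$ | minimax error for estimating $E[f]$ | 2.2 |
| $d_{\mathcal N}$ | Wasserstein distance to the normal law | 2.4 |
| $\Delta$ | value of the example on polynomial graphs | 3.1 |
| $U_lf$, $\bar U_l$ | block approximation and its symmetrization | 5.1 |
| $L$, $R$ | linear part and remainder of $f$ | 5.3 |
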